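# TRAINING NONLINEAR NETWORKS ON RANDOM MIXTURES:

Claude

*Autonomous unpublished manuscript*

# DEBIASING, AND A CRITICAL MIXTURE WIDTH IN FIXED DIMENSION

## ABSTRACT

SGD on Random Mixtures (SGDRM) publishes noisy random combinations of about $\ell$ out of $n$ records. Its convergence theorem covers only linear networks. We keep the publishing algorithm, change the debiasing step, and prove convergence to projected stationarity of the original risk for every smooth network. We assume $\ell<n/2$ and a sign condition, which holds for linear networks and for one-hot labels.

For fixed dimension, fixed $\epsilon$ and polynomially small $\delta$, we then find a sharp threshold for private training. If $\ell\le(1-\eta)\log n$, every network with analytic activations and loss can be trained privately to stationarity error $n^{-c}$. If $\ell\ge(1+\eta)\log n$, the best worst-case error obtainable from private mixtures is of order $n^{-\Theta(1/\log\ell)}$, even for a network with one tanh unit.

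## 1 INTRODUCTION

When training runs on a machine that may be compromised, the input of the training algorithm must itself be private. For this setting, Lee et al. (2018) publish sparse Gaussian combinations of the records with additive noise. They prove differential privacy and state that, for deep linear networks, debiased SGD drives the expected squared gradient to zero. They study nonlinear networks only experimentally.

The restriction has a clear cause. The risk of a linear network depends on second moments, which mixing preserves. A nonlinear risk also depends on higher moments, which mixing pushes toward those of a Gaussian. Our starting point is the following.

*The logarithm of the characteristic function of a mixture is a sum over the individual records.*

We use this fact to prove three results, for $\ell<n/2$ and under the sign condition of Sec. 2.

1. A complex combination of $k$ mixtures debiases a polynomial gradient of degree $2k$ exactly. This extends the convergence theorem to all smooth networks (Thm. 2).
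2. In fixed dimension, privacy and convergence hold together, with explicit rates for polynomial, analytic and Lipschitz networks (Thm. 3).
3. Outside the window $\ell\sim\log n$, no learner can improve the order of the Lipschitz rate or of the analytic exponent. Above the window, the polynomial rate for degree at least four is optimal up to logarithms (Thm. 4).

**Related Work:** Lee et al. (2019) and Li et al. (2022) study private mixing with equal weights and analyze the width for linear regression. The dense case $\ell=n$ is the Gaussian sketch of Blocki et al. (2012) and Sheffet (2017). Lev et al. (2025) sharpen its privacy analysis, and treat logistic regression through a quadratic approximation of the loss. Lev et al. (2026a;b) and Das & Dasgupta (2025) give further sketches for linear regression. To our knowledge, no earlier result shows that SGDRM mixtures suffice to train general nonlinear models, or identifies a critical width. Other publishing algorithms can do better for Lipschitz losses (Boedihardjo et al., 2024), and our lower bounds concern SGDRM only.

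Several tools are borrowed. Extracting a cumulant with roots of unity is due to Good (1975). Logarithms of characteristic functions are standard in decompounding (van Es et al., 2007) and independent component analysis (Goyal et al., 2014). Duval (2014) studies the loss of information in compound Poisson sums with many terms. Our moment comparisons and Chebyshev examples follow ideas of Kong & Valiant (2017) and Wu & Yang (2020). Polynomial approximation of gradients appears in noninteractive private learning (Zheng et al., 2017).

## 2 PROBLEM FORMULATION AND DEBIASED SGDRM

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm; logarithms are natural; $d=d_x+d_y$; $c$ and $C$ are positive constants that may change between occurrences.

The records $Z_i=[X_i;Y_i]$ lie in $\mathcal Z=\{[x;y]:\|x\|\le1,\|y\|\le1\}$, and $\mu$ is their empirical distribution. Fix an integer **mixture width** $1\le\ell<n/2$, let $p=\ell/n$, and let $\sigma>0$. As in Lee et al. (2018), the owner publishes
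$$Z'_t=\sum_{i=1}^nC_{t,i}Z_i+\sigma G_t,\qquad C_{t,i}\sim\mathrm{Bern}(p)\cdot N(0,1/\ell),\quad G_t\sim N(0,I_d),$$
for $t\le T$, with all variables independent. Adjacent datasets differ in one record.

The learner minimizes $\mathcal J(W)=\int\mathcal L(W,z)\,d\mu(z)$ over $\mathcal W=\{\|W\|^2\le M\}$. The loss is **smooth** if $\nabla_W\mathcal L$ is continuous on $\mathcal W\times[-1,1]^d$ and $\beta$-Lipschitz in $W$. Lee et al. assume that the iterates stay in $\mathcal W$. We enforce this with the projection $\Pi$, and measure stationarity by
$$\mathcal G(W)=\beta\big(W-\Pi(W-\nabla\mathcal J(W)/\beta)\big).$$
This equals $\nabla\mathcal J(W)$ whenever the gradient step stays in $\mathcal W$.

**Sign condition:** Negating a record does not change the law of the mixtures, so some condition on signs is unavoidable. We assume one of the following.

- The loss is even in $z$, as it is for linear networks with squared loss.
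- A known vector $s$ satisfies $\langle s,Z_i\rangle=1$ for all $i$, as with one-hot labels or a constant feature.

In the second case, replace $\mathcal L$ by $\mathcal L_{\rm even}+\langle s,z\rangle\mathcal L_{\rm odd}$. This function is even, agrees with $\mathcal L$ on the data, and retains each regularity property used below. From now on the loss is even.

We give two rules for estimating $\nabla\mathcal J$.

**Re-mixing:** Let $b_j$ be the $j$th cumulant of $\mathrm{Bern}(p)$, and let $\kappa_j=j(2j-1)!!\,nb_j/\ell^j$. Lemma 2 shows that $\kappa_j\ne0$. Consider an even polynomial $P=\sum_{j=0}^kP_j$, possibly vector valued, where $P_j(z)=\langle A_j,z^{\otimes2j}\rangle$ and $A_j$ is symmetric. From $k$ mixtures form
$$V[P]=P_0+P_1(Z'_1)-\frac{\sigma^2}2\Delta P_1+\sum_{j=2}^k\frac{\operatorname{Re}P_j(\zeta_j)}{\kappa_j},\qquad \zeta_j=\sum_{r=1}^je^{\mathrm i\pi r/j}Z'_r,\tag{1}$$
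where $\Delta$ is the Laplacian. For a linear network and $P=\nabla_W\mathcal L(W,\cdot)$, this is exactly the correction in Thm. 3 of Lee et al.

**Fitting:** Let $h(s)=-p^{-1}\log(1-p+pe^{-s})$. For a distribution $\nu$ on $\mathcal Z$, put
$$\phi_\nu(\xi)=\exp\Big(-\frac{\sigma^2\|\xi\|^2}2-\ell\int h\Big(\frac{\langle\xi,z\rangle^2}{2\ell}\Big)d\nu(z)\Big).$$
By independence, $\phi_\mu(\xi)=\mathbb E\cos\langle\xi,Z'_t\rangle$. Take $n^{-2}$-nets $\Gamma$ of $\mathcal Z$ and $\Xi$ of $\{\|\xi\|\le\log n\}$, each of size $n^{O(d)}$. Choose a distribution $\hat\mu$ on $\Gamma$ with
$$\Big|\phi_{\hat\mu}(\xi)-\frac1T\sum_{t=1}^T\cos\langle\xi,Z'_t\rangle\Big|\le\tau:=\frac{\log n}{\sqrt T}\qquad(\xi\in\Xi),\tag{2}$$
or any distribution on $\Gamma$ if none exists. Since $\log\phi_\nu$ is affine in $\nu$, this is a linear program of size $n^{O(d)}$. It does not depend on the network.

---

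**Algorithm 1** Debiased SGD on Random Mixtures

1. Choose $W_1\in\mathcal W$.
2. **for** $t=1,2,\dots$ **do**
3. &emsp;*Re-mixing rule:* let $g_t$ be the average of $V[P]$ over fresh blocks of mixtures, where $P$ equals or approximates $\nabla_W\mathcal L(W_t,\cdot)$.
4. &emsp;*Or fitting rule:* let $g_t$ be the average of $\nabla_W\mathcal L(W_t,z)$ over $n^2$ draws $z\sim\hat\mu$.
5. &emsp;Set $W_{t+1}=\Pi(W_t-g_t/\beta)$.
6. **end for**

---

We first record the privacy bound we need. Its proof uses standard subsampling and composition arguments.

**Theorem 1** (Differential privacy guarantee). *Let $\epsilon\le1$, $T\le n^2$, $\ell\sigma^2\ge2$ and $\Lambda=\log(4n^2/\delta)$. The published mixtures are $(\epsilon,\delta)$ differentially private if*
$$8p\big(e^{4\Lambda/(\ell\sigma^2)}-1\big)\sqrt{T\Lambda}\le\epsilon.\tag{3}$$

Like the theorem of Lee et al. that it extends, the next result fixes $\sigma$ and lets the number of mixtures grow. It makes no privacy claim.

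**Theorem 2** (Nonlinear neural networks). *Fix $n$, $\ell<n/2$ and $\sigma$.*

*(a) For every even polynomial $P$ of degree at most $2k$, $\mathbb EV[P]=\int P\,d\mu$. If $p\le2^{-k-1}$, then*
$$\mathbb E\|V[P]\|^2\le C_k\,\ell^{2k-2}(1+\sigma^2)^{2k}\max_j\|A_j\|^2,$$
*where $C_k$ depends only on $k$.*

*(b) For every smooth even loss, there are data-independent polynomials and batch sizes with which the re-mixing rule satisfies $\sum_t\mathbb E\|\mathcal G(W_t)\|^2<\infty$. In particular, $\mathcal G(W_t)\to0$ in mean square and almost surely.*

For private rates, we consider uniformly bounded families of functions of $z\in[-1,1]^d$, indexed by $W\in\mathcal W$. Such a family is

- **polynomial** if its members have degree at most $2k$;
- **analytic** if they extend holomorphically, with a uniform bound, to a common complex neighborhood of the cube;
- **Lipschitz** if they have a common Lipschitz constant.

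By compactness, networks built from tanh, sigmoid, softplus or GELU units have analytic losses and gradients, under squared or softmax cross-entropy loss. ReLU networks have Lipschitz losses. For fixed $\eta\in(0,1)$, define
$$k_*=\begin{cases}\log n,&\ell\le(1-\eta)\log n,\\ \log n/\log\ell,&\text{otherwise.}\end{cases}$$
For the three classes, respectively, let
$$R=\frac{\ell^{k-1}\log^Cn}{n},\qquad R=Ce^{-ck_*},\qquad R=\frac C{k_*}.\tag{4}$$

**Theorem 3** (Private training). *Fix $\epsilon\in(0,1]$, $\alpha>0$, $\eta$, $d$ and an even loss, and let $\delta=n^{-\alpha}$. For all large $n$, every $\ell<n/2$ and each class, there are $\sigma$ and $T\le n^2$ for which the mixtures are $(\epsilon,\delta)$ differentially private and the following hold for every dataset.*

*(a) Suppose that the loss is smooth and $\nabla_W\mathcal L$ is in the class. A uniformly chosen iterate $\hat W$ among $n^2$ steps of the fitting rule satisfies $\mathbb E\|\mathcal G(\hat W)\|\le R$.*

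*(b) Suppose that $\mathcal L$ is in the class. Any minimizer $\hat W\in\mathcal W$ of $\int\mathcal L(W,z)\,d\hat\mu$ satisfies $\mathbb E\mathcal J(\hat W)-\inf_{\mathcal W}\mathcal J\le R$.*

*The constants depend only on $\epsilon,\alpha,\eta,d,M$ and the loss.*

Part (b) concerns the information in the mixtures. We do not claim that SGD finds a global minimizer of a nonconvex risk.

## 3 THE EFFECT OF THE MIXTURE WIDTH

The experiments of Lee et al. show accuracy falling at large widths. We prove that, under privacy, no learner can avoid such a decline. Take $d_x=d_y=1$ and
$$\mathcal L(w,[x;y])=\tfrac12\big(wx-\rho(x)-y\big)^2,\qquad |w|\le1,\quad\beta=1,\tag{5}$$
where the activation $\rho$ is odd and $|\rho(x)|\le|x|$ on $[-1,1]$.

**Theorem 4** (Lower bounds). *Fix $\eta$, let $n$ be large, and let $\ell<n/2$ satisfy $|\ell/\log n-1|\ge\eta$. Take any $(\sigma,T)$ for which the mixtures are $(1,\frac12)$ differentially private, and any learner $\hat w$ that sees only the mixtures. For the loss (5), the maximum of $\mathbb E|\mathcal G(\hat w)|$ over datasets is at least*

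*(a) $e^{-Ck_*}$ if $\rho=\tanh$;*

*(b) $c/k_*$ for some $3$-Lipschitz $\rho$ depending on $n$ and $\ell$;*

*(c) $c\min\{1,\ell^{k-1}/n\}$ if $\rho(x)=x^{2k-1}$, $k\ge2$ is fixed, and $\ell\ge(1+\eta)\log n$.*

Table 1: Optimal worst-case stationarity error from private mixtures, in the setting of Thm. 3.

| Gradient as a function of the record | $\ell\le(1-\eta)\log n$ | $(1+\eta)\log n\le\ell<n/2$ |
|---|---|---|
| Analytic | $n^{-\Theta(1)}$ | $n^{-\Theta(1/\log\ell)}$, up to constant factors |
| Lipschitz | $\Theta(1/\log n)$ | $\Theta(\log\ell/\log n)$ |

Thus polynomial rates for analytic networks end at $\ell=\log n$, with leading constant one. The same holds for the optimality gap, which is at least $\mathcal G^2/2$ in our examples. Moreover, for either class, vanishing worst-case error is achievable if and only if $\ell=n^{o(1)}$.

We have not determined the constants in the exponents or the behavior inside the window $\ell\sim\log n$. The fitting rule takes time exponential in $d$, and we report no experiments.

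## APPENDIX

### A. Proof of Theorem 1

Suppose that one record changes from $z$ to $z'$. Adding the independent contribution of the other records is post-processing, so we omit it. Relative to $N(0,\sigma^2I)$, the law of $C_{t,i}z+\sigma G_t$ has density
$$r_z(x)=1-p+\frac p{\sqrt{1+u_z}}\exp\Big(\frac{u_zg^2}{2(1+u_z)}\Big),\qquad u_z=\frac{\|z\|^2}{\ell\sigma^2},\quad g=\frac{\langle x,z\rangle}{\sigma\|z\|},$$
with $r_0=1$. Put $u=2/(\ell\sigma^2)$, so that $u_z\le u\le1$.

Under this law, $g$ is a mixture of centered Gaussians of variance at most $2$. Hence $g^2\le4\Lambda$ except with probability $2e^{-\Lambda}$. Also $r_{z'}\ge1-pu/2$ everywhere. Outside the exceptional event,
$$\log(r_z/r_{z'})\le p(e^{2u\Lambda}-1)+pu\le2p(e^{2u\Lambda}-1)=:\epsilon_0.$$
So each mixture is $(\epsilon_0,2e^{-\Lambda})$ private. By advanced composition (Dwork & Roth, 2014, Thm. 3.20), $T$ mixtures are private with parameters
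$$\epsilon_0\sqrt{2T\log(2/\delta)}+T\epsilon_0(e^{\epsilon_0}-1)\quad\text{and}\quad\delta/2+2Te^{-\Lambda}.$$
Condition (3) says that $\epsilon_0\sqrt{T\Lambda}\le\epsilon/4$. The two parameters are therefore at most $\epsilon$ and $\delta$. ∎

### B. Two lemmas

The first lemma is the usual inexact descent inequality (cf. Ghadimi et al., 2016).

**Lemma 1.** *For a smooth loss, let $e_t=\|g_t-\nabla\mathcal J(W_t)\|$. Then*
$$\|\mathcal G(W_t)\|^2\le8\beta\big(\mathcal J(W_t)-\mathcal J(W_{t+1})\big)+10e_t^2.$$

*Proof.* Let $a=\beta\|W_{t+1}-W_t\|$. The projection inequality gives $\langle g_t,W_{t+1}-W_t\rangle\le-a^2/\beta$. By smoothness,
$$\beta\big(\mathcal J(W_{t+1})-\mathcal J(W_t)\big)\le-a^2/2+e_ta\le-a^2/4+e_t^2.$$
Since $\Pi$ is nonexpansive, $\|\mathcal G(W_t)\|^2\le2a^2+2e_t^2$. Combining the two bounds proves the claim. ∎

**Lemma 2.** *For all $j\ge1$, $b_j\ne0$. If $j=1$ or $p\le2^{-j-1}$, then $b_j\ge p/2$.*

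*Proof.* Let $x=p/(1-p)$, a rational number in $(0,1)$. Expanding $\log(1+xe^s)$ gives
$$b_j=\sum_{m\ge1}(-1)^{m-1}m^{j-1}x^m=\frac{x\,\mathsf E_{j-1}(-x)}{(1+x)^j},$$
where $\mathsf E_{j-1}$ is the Eulerian polynomial. It is monic with integer coefficients and constant term $1$, so its only possible rational roots are $\pm1$. Hence $b_j\ne0$.

If $p\le2^{-j-1}$, successive terms of the alternating series shrink by a factor of at least two. Then $b_j\ge x/2\ge p/2$. Finally, $b_1=p$. ∎

### C. Proof of Theorem 2

**Mean.** Near $\theta=0$,
$$\log\mathbb Ee^{\langle\theta,Z'_t\rangle}=\frac{\sigma^2}2\langle\theta,\theta\rangle+\sum_{m\ge1}\frac{nb_m}{m!(2\ell)^m}\int\langle\theta,z\rangle^{2m}d\mu.$$
This extends to complex $\theta$ with the bilinear inner product. In the corresponding series for $\zeta_j$, the term of degree $2m$ is multiplied by $\sum_{r=1}^je^{2\pi\mathrm irm/j}$. That sum is $j$ if $j\mid m$ and $0$ otherwise.

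For $j\ge2$, the series thus starts at degree $2j$. Exponentiating gives
$$\mathbb E\langle\theta,\zeta_j\rangle^{2j}=\kappa_j\int\langle\theta,z\rangle^{2j}d\mu.$$
Powers of linear forms span the homogeneous polynomials, so $\mathbb EP_j(\zeta_j)=\kappa_j\int P_j\,d\mu$. The quadratic term of (1) is unbiased because $\mathbb EZ'_1Z_1'^\top=\int zz^\top d\mu+\sigma^2I$.

**Second moment.** For $j\ge2$, write $\zeta_j=a+\xi$, where $a$ comes from the records and $\xi$ from the noise. The coordinates of $\xi$ are independent circular complex Gaussians of variance $v=j\sigma^2$. Homogeneous polynomials in $\xi$ of different degrees are orthogonal, and $\mathbb E\|\langle B,\xi^{\otimes r}\rangle\|^2=r!\,v^r\|B\|^2$ for symmetric $B$. With $m=2j$,
$$\mathbb E_\xi\|P_j(a+\xi)\|^2\le\|A_j\|^2\sum_{r=0}^m\binom mr^2r!\,v^r\|a\|^{2(m-r)}\le\|A_j\|^2(\|a\|^2+mv)^m.$$
The quadratic term of (1) equals $\mathbb E_{G}P_1(Z'_1+\mathrm i\sigma G)$ for an independent standard Gaussian $G$. By Jensen's inequality, it obeys the same bound with $v=2\sigma^2$.

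Given its $N$ selected records, a noiseless mixture is a centered Gaussian with mean squared norm at most $2N/\ell$. Since $\ell\ge1$, each moment of $N/\ell$ is bounded in terms of its order. Hence $\mathbb E\|a\|^{4j}\le C_k$. If $p\le2^{-k-1}$, Lemma 2 gives $\kappa_j\ge\ell^{1-j}/2$. This proves (a).

**Convergence.** At step $t$, choose a polynomial in $(W,z)$ within $1/t$ of $\nabla_W\mathcal L$ on $\mathcal W\times[-1,1]^d$, and take its even part in $z$. Every $\kappa_j$ is nonzero, so the calculation above bounds the second moment of (1) uniformly over $W$ and the dataset. Choose the batch size so that the variance is at most $t^{-2}$. Then $\mathbb Ee_t^2\le2t^{-2}$, and summing Lemma 1 proves (b). ∎

### D. Proof of Theorem 3

We use two parameter settings, both of which satisfy Thm. 1 for large $n$.

- **Narrow setting**, for $\ell\le(1-\eta)\log n$: take $\ell\sigma^2=32\Lambda/(\eta\log n)$ and $T=\lfloor n^{2-\eta/2}\rfloor$. Then $\ell\sigma^2=O(1)$, and the left side of (3) is $O(n^{-\eta/8}\log^{3/2}n)$.
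- **General setting**, for any $\ell$: take $\sigma^2=4\Lambda$ and $T=\lfloor n^2\epsilon^2/(256\Lambda)\rfloor$. Here (3) follows from $e^{1/\ell}-1\le2/\ell$.

**Step 1: the fit.** By Hoeffding's inequality, with probability at least $1-n^{-2}$, every empirical average in (2) is within $\tau/2$ of $\phi_\mu(\xi)$. We work on this event.

Since $0\le h'\le1$ on $[0,\infty)$, moving $\xi$ or the atoms of $\nu$ by $n^{-2}$ changes $\phi_\nu(\xi)$ by $O(n^{-2}\log^2n)=o(\tau)$. Rounding $\mu$ to $\Gamma$ therefore gives a solution of (2). Moreover, every solution satisfies $|\phi_{\hat\mu}-\phi_\mu|\le2\tau$ on the whole ball $\|\xi\|\le\log n$.

Write $\mathcal D[F]=\int F\,d(\hat\mu-\mu)$. For $\|\theta\|\le1$, put
$$\lambda(z)=\langle\theta,z\rangle^2/2\in[0,1],\qquad H(s)=\mathcal D[h(s\lambda)],\qquad D_j=\sup_\theta|\mathcal D[\lambda^j]|.$$
At $\xi=\sqrt{\ell s}\,\theta$, we have $\ell H(s)=\log\phi_\mu-\log\phi_{\hat\mu}$. Thus, for $\ell s\le\log^2n$,
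$$|H(s)|\le\frac{2\tau}{\ell\min\{\phi_\mu(\xi),\phi_{\hat\mu}(\xi)\}}.\tag{6}$$

**Step 2: moments in the narrow setting.** For $s\ge0$ we have $|h(s)-(1-e^{-s})|\le p$. Choose a constant $c_0\le1$ with $c_0\ell\sigma^2\le\eta/2$. For $s\le c_0\log n$ and every $\nu$,
$$\phi_\nu(\xi)\ge e^{-\ell\sigma^2s/2-\ell(1+p)}\ge e^{-1}n^{-1+3\eta/4}.$$
This is where we use that $\ell$ is below $\log n$. Since $\tau=O(n^{-1+\eta/4}\log n)$, (6) gives
$$|\mathcal D[e^{-s\lambda}]|\le|H(s)|+2p\le n^{-\eta/3}\qquad(0\le s\le c_0\log n).$$

Let $y=1-e^{-\lambda}\in[0,2/3]$ and $m=\lfloor\min(c_0,\eta/6)\log n\rfloor$. By the binomial theorem, $|\mathcal D[y^r]|\le2^rn^{-\eta/3}$ for $r\le m$. Cauchy's estimate on $|y|=5/6$ bounds the $r$th Taylor coefficient of $\lambda^j=(-\log(1-y))^j$ by $2^j(6/5)^r$. Splitting this series at $m$, we obtain for all $j\ge1$
$$D_j\le2^j\big(2(12/5)^mn^{-\eta/3}+8(4/5)^m\big)\le C\,2^jn^{-c}.\tag{7}$$

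**Step 3: moments in the general setting.** Let $S=1/(\ell\Lambda)\le1/4$. For $s\le S$, the bound $h(s)\le s$ gives $\phi_\nu(\xi)\ge e^{-3}$. By (6), $|H|\le C\log^{3/2}n/(n\ell)$ on $[0,S]$.

On the complex disk $|s|\le1/2$, $h$ is holomorphic with $|h|\le1$, so $|H|\le2$. The Taylor polynomial of $H$ of degree $m=\lceil4\log n\rceil$ is therefore within $2^{1-m}\le n^{-2}$ of $H$ on $[0,S]$.

By Markov's polynomial inequality, differentiating a polynomial of degree at most $m$ multiplies its supremum on $[0,S]$ by at most $2m^2/S$. Also $|H^{(j)}(0)|=|b_j|\,|\mathcal D[\lambda^j]|/p$. Lemma 2 now gives
$$D_j\le(C\ell\log^3n)^j\,\frac{\log^{3/2}n}{n\ell},\tag{8}$$
provided that $j\le m$ and either $j=1$ or $p\le2^{-j-1}$. In the remaining cases the right side is at least $1$ once $C\ge4$. Since $D_j\le1$, (8) holds for all $j\ge1$.

**Step 4: general functions.** With independent uniform signs $\varepsilon_r$, polarization gives
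$$z_{i_1}\cdots z_{i_{2j}}=\frac1{(2j)!}\,\mathbb E\Big[\prod_r\varepsilon_r\Big(\sum_r\varepsilon_rz_{i_r}\Big)^{2j}\Big].$$
The linear form on the right has norm at most $2j$. So $|\mathcal D|\le(2e^2)^jD_j$ on each monomial of degree $2j$.

A polynomial of degree at most $2k$ that is bounded by $1$ on the cube has coefficients of total absolute value at most $C^k$. Indeed, its Chebyshev expansion has at most $(2k+1)^d$ terms, each with coefficient at most $2^d$. Each basis polynomial has coefficients of total absolute value at most $3^{2k}$.

Let $E_k(F)$ be the best uniform error in approximating $F$ on the cube by a polynomial of degree at most $2k$. If $F$ is even, the approximant can be taken even. Hence, for $k\ge1$,
$$|\mathcal D[F]|\le2E_k(F)+C^k\|F\|_\infty\max_{1\le j\le k}D_j.\tag{9}$$

For the polynomial class, use the general setting. Then $E_k(F)=0$, and (8) gives (4). For the other classes, the theorems of Bernstein and Jackson (Timan, 1963) give $E_k(F)\le Ce^{-ck}$ and $E_k(F)\le C/k$, respectively, uniformly over the family. We choose $k$ as follows.

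- If $\ell\le(1-\eta)\log n$, use the narrow setting and $k=\lfloor c_1\log n\rfloor$ with $c_1$ small. By (7), the last term of (9) is $O(n^{-c})$.
- Otherwise, use the general setting and $k=\lfloor k_*/10\rfloor$. Here $C\ell\log^3n\le\ell^5$ for large $n$, so the last term is $O(n^{-1/3})$. If $k=0$, the claimed rates follow from boundedness.

In every case, $|\mathcal D[F]|\le R$ simultaneously for the whole family.

**Step 5: training.** Applying this bound to $\mathcal L$ proves (b), since the optimality gap is at most $2\sup_W|\mathcal D[\mathcal L(W,\cdot)]|$. Applying it to $\nabla_W\mathcal L$ gives $\mathbb E[e_t^2\mid\hat\mu]\le C(R^2+n^{-2})$. Averaging Lemma 1 over $n^2$ steps proves (a), after adjusting constants. The event excluded in Step 1 contributes $O(n^{-2})$ to each expectation. ∎

### E. Proof of Theorem 4

Put $v=1+\sigma^2$, and let $\varphi_a$ be the density of $N(0,a)$.

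**Step 1: privacy limits $T$.** Compare the zero dataset with the one in which a single feature equals $1$. The means of $(X'_t)^2$ differ by $1/n$, and both variances are at most $3v^2$. If $T\ge120n^2v^2$, Chebyshev's inequality gives a test with both errors at most $0.1$. Privacy would then imply $0.9\le0.1e+\frac12$, which is false. Hence
$$T<120n^2v^2.\tag{10}$$

**Step 2: two datasets.** Let $k\ge2$, and let $\mathsf T_k$ be the Chebyshev polynomial. With multiplicity, the roots of $\mathsf T_k-1$ and $\mathsf T_k+1$ are
$$t_j=\cos\frac{2j\pi}k,\qquad\tilde t_j=\cos\frac{(2j+1)\pi}k\qquad(0\le j<k).$$
These polynomials differ only in their constant terms. So every symmetric polynomial of degree below $k$ takes the same value on both lists. Put $\lambda_j=(9+t_j)/16$ and $\tilde\lambda_j=(9+\tilde t_j)/16$, which lie in $[\frac12,\frac58]$.

The first dataset contains $q\le n/k$ blocks, each with features $\sqrt{\lambda_0},\dots,\sqrt{\lambda_{k-1}}$. The second uses $\tilde\lambda_j$ in these blocks. All other features equal $1/\sqrt2$, and all labels are zero. The published labels are pure noise, so only the densities $f$ and $\tilde f$ of $X'_t$ matter.

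**Step 3: conditioning on the number of records.** Let $N$ be the number of records selected in a mixture. Given $N=r\ge1$ and the selected set, $X'_t$ is Gaussian with variance $v_r(1+\omega_r\bar y)$, where
$$v_r=\sigma^2+\frac r{2\ell},\qquad\omega_r=\frac r{\ell v_r}\le\min\Big\{2,\frac{2+r/\ell}v\Big\}.$$
Here $\bar y\in[0,\frac18]$ is the average of $X_i^2-\frac12$ over the selected records. Let $f_r$ and $\tilde f_r$ be the densities given $N=r$. Then $f_r\ge\varphi_{v_r}/2$, and $f_0=\tilde f_0$.

Let $\delta_j$ be the difference between the values of $\mathbb E[\bar y^j\mid N=r]$ for the two datasets. To bound it, condition also on the number $m_b$ selected from each block $b$. The block contributions to $\bar y$ are then independent and lie in $[0,m_b/(8r)]$. By Step 2, their moments of order below $k$ agree between the datasets.

In the expansion of $\bar y^j$, only terms using some block at least $k$ times can therefore differ. Thus $\delta_j=0$ for $j<k$. A union bound over the block and the $k$ positions gives
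$$|\delta_j|\le8^{-j}\min\Big\{1,\binom jkqr^{-k}\,\mathbb E[m_1^k\mid N=r]\Big\}.$$

We have $\Pr(m_1=m\mid N=r)\le(kr/n)^m/m!$ and $m^k\le2^{k(m-1)}$. Also $m_1\le k$. These facts give
$$\mathbb E[m_1^k\mid N=r]\le\frac{kr}nB_r,\qquad B_r=\min\{k^k,\exp(k2^kr/n)\}.$$
Consequently,
$$|\delta_j|\le4^{-j}\vartheta_r,\qquad\vartheta_r:=\min\{1,\,B_r(qk/n)r^{1-k}\}.$$

For $u,u'\in[0,\frac14]$, a Gaussian integral gives
$$\int\frac{\varphi_{a(1+u)}\varphi_{a(1+u')}}{\varphi_a}=(1-uu')^{-1/2}.$$
The Taylor coefficients of the right side in $uu'$ lie in $[0,1]$. Therefore
$$\int\frac{(f_r-\tilde f_r)^2}{\varphi_{v_r}}\le\sum_{j\ge k}\omega_r^{2j}\delta_j^2\le4^{-k}\omega_r^2\vartheta_r^2.\tag{11}$$

**Step 4: removing the conditioning.** Write $\chi^2=\int(f-\tilde f)^2/f$. Cauchy–Schwarz and (11) give, for every $\ell$,
$$v^2\chi^2\le2\cdot4^{-k}\,\mathbb E(2+N/\ell)^2\le C4^{-k}.\tag{12}$$

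Now suppose that $\ell\ge(1+\eta)\log n$. Fix $\gamma\in(0,\frac12)$ with $(1-\gamma\log(e/\gamma))(1+\eta)>1$. The Chernoff bound $\Pr(N<\gamma\ell)\le e^{-\ell}(e/\gamma)^{\gamma\ell}$ implies
$$\sqrt\ell\,\Pr(N<\gamma\ell)^2=o(n^{-2}).\tag{13}$$

With probability at least $\frac12$, we have $\gamma\ell\le N\le2\ell$. On that event the conditional variance lies in $[v_r,2v]$ for every $1\le r<\gamma\ell$. Since $v_r\ge v/(2\ell)$, it follows that $f\ge\varphi_{v_r}/(4\sqrt\ell)$ for these $r$. This lets us bound their contribution by the *square* of their total probability, which is what fixes the constant in the threshold.

Split $f-\tilde f=\sum_r\Pr(N=r)(f_r-\tilde f_r)$ at $r=\gamma\ell$. Apply Cauchy–Schwarz to the upper part, and the triangle inequality in $L^2(1/f)$ to the lower part. By (11) and (13),
$$v^2\chi^2\le C\,\mathbb E\big[(2+N/\ell)^2\vartheta_N^2\,\mathbf 1\{N\ge\gamma\ell\}\big]+o(n^{-2}).\tag{14}$$

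**Step 5: choosing $k$ and $q$.** For (a) and (b), take $q=\lfloor n/k\rfloor$.

If $\ell\le(1-\eta)\log n$, take $k=\lceil2\log n\rceil$. Then (12) is $o(n^{-2})$.

If $\ell\ge(1+\eta)\log n$, take $k=1+\lceil4k_*\rceil$, so that $(\gamma\ell)^{1-k}\le n^{-2}$. When $\ell>\sqrt n$, both $k$ and $B_r$ are bounded. When $\ell\le\sqrt n$, we have $k=o(\log n)$, so $B_r\le e$ for $r\le n^{2/3}$, while $\Pr(N>n^{2/3})\le2^{-n^{2/3}}$. In both cases (14) is $o(n^{-2})$.

For (c), use the given $k$ and $q=\lfloor c_2\min\{n,\ell^{k-1}\}\rfloor$ with a small constant $c_2$. Then (14) is at most $(Cc_2^2+o(1))n^{-2}$.

In every case, (10) gives $T\chi^2\le\frac12$. Relative entropy is additive and at most $\chi^2$ per mixture. By Pinsker's inequality, the two releases are within total variation distance $\frac12$.

**Step 6: separating the gradients.** Let $F(x)=x\rho(x)$. Both datasets have the same mean squared feature $m_2\in[\frac12,1]$, and
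$$\mathcal J'(w)=m_2w-\int F\,d\mu.$$
Since $|\int F\,d\mu|\le m_2$, the projection is inactive and $\mathcal G=\mathcal J'$. At every $w$, the two gradients differ in absolute value by
$$D=\frac qn\Big|\sum_j\Big(F(\sqrt{\lambda_j})-F\big(\sqrt{\tilde\lambda_j}\big)\Big)\Big|.$$
By Step 5, $\mathbb E|\mathcal G(\hat w)|\ge D/4$ on one of the datasets. It remains to bound $D$ from below.

*(a)* Use $x\tanh x=\sum_{m\ge0}2x^2/(x^2+a_m)$, where $a_m=(m+\frac12)^2\pi^2$. Logarithmic differentiation of $\mathsf T_k\mp1$ gives
$$\sum_j\Big(\frac1{t-t_j}-\frac1{t-\tilde t_j}\Big)=\frac{2\mathsf T_k'(t)}{\mathsf T_k(t)^2-1}.$$
The $m$th term contributes $32a_m$ times this expression, evaluated at $t=-9-16a_m$, to the sum defining $D$. All these contributions have sign $(-1)^{k-1}$, and the first has magnitude at least $e^{-Ck}$. Since $q/n\ge1/(2k)$ and $k\le Ck_*$, we get $D\ge e^{-Ck_*}$.

*(b)* Let $\rho(x)=x\min_j|x^2-\lambda_j|$, which is odd and $3$-Lipschitz on $[-1,1]$. Then $F(\sqrt{\lambda_j})=0$. A constant fraction of the points $\tilde t_j$ lie at distance at least $c/k$ from every $t_i$. Hence $D\ge c/k_*$.

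*(c)* Here $F(x)=x^{2k}$. Newton's identities give $D=(q/n)\,k\,2^{2-k}16^{-k}\ge c\min\{1,\ell^{k-1}/n\}$. ∎
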